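\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\bI}{\mathbb I}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A corrected control law and a short stability proof\\ for a spherical pendulum on a quadrotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we revisit the theorem of Nayak, Banavar and Maithripala that a backstepping law aligns a spherical pendulum, and the axis of the quadrotor carrying it, with the vertical vector $e_3$. The theorem is false for the law as printed. We prove its conclusion for a corrected and simpler law, with the same model, the same inputs and arbitrary positive gains. The proof is one energy identity followed by LaSalle's principle. It gives asymptotic stability, and convergence for all initial velocities, provided the quadrotor axis does not start exactly opposite to the pendulum or to $e_3$. A short open-loop manoeuvre handles those remaining states. As in the original, the full state is measured and the inputs are unconstrained.
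\end{abstract}

\section{Introduction}

A pendulum pivoted at the centre of mass of a quadrotor can be moved only by accelerating its pivot, and the direction of the thrust can be changed only by tilting the vehicle. Hehn and D'Andrea \cite{HD} balanced such a pendulum by linearizing about nominal motions. Nayak, Banavar and Maithripala \cite{NBM} proposed a coordinate-free backstepping law for large motions. Their Theorem~1 asserts that, under this law, the pendulum direction $y$ and the quadrotor axis $z$ both tend to $e_3$. The text introducing it also claims asymptotic stability.

That statement cannot be proved as printed, because it is false. The damping of the pendulum has the wrong sign. Moreover, for either sign, the law becomes undefined in finite time from an open set of initial states. We prove both facts in Proposition~\ref{prop:false}. What we establish is therefore the conclusion of the theorem for a corrected controller, and not for the controller of \cite{NBM}. All our references to \cite{NBM} are to the arXiv version.

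The closest nonlinear designs first compute a desired thrust direction and then make the vehicle track it. This is the route of Sreenath, Lee and Kumar \cite{SLK} for a suspended load. It is also the route of Santos et al.\ \cite{SROS}, who treat an inverted body through a chain of backstepping Lyapunov functions. Both papers also control position, which is not an objective here or in \cite{NBM}. Our argument is short because it has no tracking step. It needs no reference trajectory, transport map or feedforward term, and it has no unwanted equilibria to exclude.

The ingredients are classical. Shaping a potential and adding damping goes back to Takegaki and Arimoto \cite{TA}, and Koditschek \cite{Ko} developed its almost global form on manifolds. Damping an unactuated coordinate through a spring is the mechanism of Tomei's controller for elastic joints \cite{To}. Guerrero-S\'anchez et al.\ \cite{GMLG} applied passivity-based control to a quadrotor with a suspended load. Logarithmic potentials paired with stereographic feedback appear in the work of Tsiotras \cite{Ts}. Leomanni et al.\ \cite{LDFVC} combine a barrier at the antipode with LaSalle's principle for a quadrotor without a pendulum.

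This article contributes the following.
\begin{enumerate}
\item An explicit law with a short proof of stability and convergence on the set $\{z\ne-y,\ z\ne-e_3\}$ (Theorem~\ref{thm:main}). After a start-up manoeuvre, convergence holds from every state (Corollary~\ref{cor:all}).
\item Two variants, on which the main proof does not depend. One is smooth everywhere and converges from almost every state. The other reverses the sign of the thrust.
\item Counterexamples to the printed theorem.
\end{enumerate}

Section II recalls the model. Section III contains the control law and its proof, Section IV gives the examples and counterexamples, and Section V concludes.

\section{Notation and Dynamic Modelling}

\subsection{Notation}
\begin{itemize}
\item $M,m$: the masses of the quadrotor and of the bob; $l$: the length of the pendulum.
\item $g>0$: the gravitational acceleration; $\alpha=(M+m)g/(Ml)$; $e_3=(0,0,1)^\top$.
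\item $x\in\mathbb R^3$: the position of the pivot; $R\in SO(3)$: the attitude of the quadrotor.
\item $\omega$, $\bI$: its angular velocity and inertia in the body frame; $\omega_3=\ip{\omega}{e_3}$.
\item $y\in S^2$: the direction of the pendulum; $z=Re_3\in S^2$: the axis of the quadrotor.
\item $f\in\mathbb R$, $\mu\in\mathbb R^3$: the thrust and the moment, which are the inputs.
\item $\hat p$: the matrix of $q\mapsto p\times q$. For $p\in S^2$, $P_p=I-pp^\top=-\hat p^{\,2}$ is the projection onto $T_pS^2$.
\end{itemize}
If $v(t)$ is tangent to $S^2$ along a curve $p(t)$, we write $\nabla_{\dot p}v=P_p\dot v$. Thus $\nabla_{\dot p}\dot p=\ddot p+\norm{\dot p}^2p$ and $\ddt\frac12\norm v^2=\ip{\nabla_{\dot p}v}{v}$.

\subsection{Dynamic Model}
We use equations (7)--(9) of \cite{NBM} without change:
\begin{gather}
(M+m)\ddot x+ml\ddot y=(M+m)g\,e_3+fz,\label{eq:x}\\
\dot R=R\hat\omega,\qquad \bI\dot\omega+\omega\times\bI\omega=-\mu,\label{eq:R}\\
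\nabla_{\dot y}\dot y=-\frac{f}{Ml}\,P_yz.\label{eq:y}
\end{gather}

\begin{remark}\label{rem:gravity}
In \eqref{eq:x} gravity acts along $+e_3$, so $y=e_3$ is the hanging position. The text of \cite{NBM} instead takes gravity along $-e_3$ and regards $y=e_3$ as upright. Reversing gravity changes only the sign of $g$ in \eqref{eq:x}, and with it the sign of the thrust needed to hover. Theorem~\ref{thm:main} uses the hovering thrust of \eqref{eq:x}, as \cite{NBM} does. Proposition~\ref{prop:up} treats the other sign, which is the physically upright pendulum.
\end{remark}

\section{Control Strategy}

We wish to drive the state $X=(y,\dot y,z,\dot z)\in T(S^2\times S^2)$ to $X^*=(e_3,0,e_3,0)$. The gains $k_1,k_2,k_3$ are arbitrary positive constants.

\begin{assumption}
The whole state is available for feedback, and no bounds are imposed on $f$ and $\mu$.
\end{assumption}

As in \cite{NBM}, the moment can give $z$ any tangential acceleration $u\in T_zS^2$. Explicitly, set
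\begin{equation}\label{eq:mu}
\mu=\bI\omega\times\omega-\bI\bigl[e_3\times(R^\top u-\omega_3\omega)-k_2\omega_3e_3\bigr].
\end{equation}
By \eqref{eq:R}, $\dot\omega$ equals the bracket, so $\dot\omega\times e_3=R^\top u-\omega_3P_{e_3}\omega$. Differentiating $z=Re_3$ twice gives $P_z\ddot z=R(\omega_3P_{e_3}\omega+\dot\omega\times e_3)$. Hence
\begin{equation}\label{eq:z}
\nabla_{\dot z}\dot z=u,\qquad \dot\omega_3=-k_2\omega_3.
\end{equation}
Since $\norm\omega^2=\norm{\dot z}^2+\omega_3^2$, the full solution exists as long as $X(t)$ does. It remains to choose $f$ and $u$.

\subsection{A spring on the 2-sphere}

\begin{definition}
For $p,q\in S^2$ with $q\ne-p$, the potential and the force of the spring are
\[
\Psi(p,q)=-2\log\frac{1+\ip pq}{2},\qquad s(p,q)=\frac{2P_pq}{1+\ip pq}.
\]
\end{definition}
The potential is nonnegative, vanishes only for $p=q$, and tends to infinity as $\ip pq\to-1$.

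\begin{lemma}\label{lem:spring}
For each $p$, the map $q\mapsto s(p,q)$ is injective and vanishes at $q=p$. Along curves with $q(t)\ne-p(t)$,
\[
\ddt\Psi(p,q)=-\ip{s(p,q)}{\dot p}-\ip{s(q,p)}{\dot q}.
\]
\end{lemma}
\begin{proof}
Write $q=p\cos\theta+n\sin\theta$, with $n\perp p$ a unit vector and $0\le\theta<\pi$. Then $s(p,q)=2\tan(\theta/2)\,n$, which determines $q$. The identity is the chain rule, together with $P_p\dot p=\dot p$ and $P_q\dot q=\dot q$.
\end{proof}

The main proof uses one outside result, the principle of Lyapunov and LaSalle \cite[Ch.~4]{Kh}, \cite[Ch.~6]{BL}.
\begin{quote}
Given a smooth vector field on a manifold, let $V\ge0$ be a smooth function with compact sublevel sets and $\dot V\le0$. Then every solution exists for all $t\ge0$ and approaches the union of the trajectories on which $\dot V\equiv0$. If $V$ vanishes at exactly one point, that point is a stable equilibrium.
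\end{quote}

\subsection{Approach to controller design}

In \cite{NBM}, $z$ is made to track a direction $z_d(y,\dot y)$. This leaves a multiple of $\ip{\dot y}{z-z_d}$ in the derivative of the Lyapunov function. That term is cancelled there by dividing by a velocity error, which may vanish. We avoid the term by making the closed loop a single mechanical system.
\begin{itemize}
\item \emph{Pendulum.} We choose $f$ so that the right side of \eqref{eq:y} is the force of a spring joining $y$ to $z$.
\item \emph{Quadrotor.} We use $u$ to supply the reaction of that spring on $z$, a second spring joining $z$ to $e_3$, and a damper.
\end{itemize}
The pendulum cannot keep swinging without moving $z$, so one damper is enough.

\subsection{Main Result}

Let $\mathcal D=\{X: z\ne-y,\ z\ne-e_3\}$. This set is open and dense, its complement has measure zero, and it places no restriction on the velocities.

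\begin{theorem}\label{thm:main}
Let $k_1,k_2,k_3>0$. Apply to \eqref{eq:x}--\eqref{eq:y} the moment \eqref{eq:mu} and the thrust $f$, where
\begin{framed}
\begin{equation}\label{eq:law}
f=-\frac{2(M+m)g}{1+\ip yz},\qquad u=k_1\,s(z,e_3)-k_2\dot z+k_3\,s(z,y).
\end{equation}
\end{framed}
\noindent Then $X^*$ is asymptotically stable. Every solution starting in $\mathcal D$ exists and stays in $\mathcal D$ for all $t\ge0$, and converges to $X^*$. In particular,
\[
\lim_{t\to\infty}y(t)=e_3,\qquad \lim_{t\to\infty}z(t)=e_3.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:y} and \eqref{eq:z}, the closed loop is
\begin{equation}\label{eq:cl}
\nabla_{\dot y}\dot y=\alpha\,s(y,z),\qquad
\nabla_{\dot z}\dot z=k_1s(z,e_3)-k_2\dot z+k_3s(z,y),
\end{equation}
which is smooth on $\mathcal D$. Its energy
\begin{equation}\label{eq:V}
V=\frac{k_3}{2\alpha}\norm{\dot y}^2+\frac12\norm{\dot z}^2+k_3\Psi(y,z)+k_1\Psi(z,e_3)
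\end{equation}
is nonnegative and vanishes only at $X^*$. A bound on $V$ bounds both velocities and keeps $\ip yz$ and $\ip z{e_3}$ away from $-1$. The sublevel sets of $V$ are therefore compact subsets of $\mathcal D$. By Lemma~\ref{lem:spring}, the work of the three spring forces in \eqref{eq:cl} cancels the derivative of the two potentials, so
\[
\dot V=-k_2\norm{\dot z}^2.
\]

Suppose that $\dot V\equiv0$ on a trajectory. Then $z$ is constant, and the second equation of \eqref{eq:cl} becomes
\begin{equation}\label{eq:balance}
k_3\,s(z,y)=-k_1\,s(z,e_3).
\end{equation}
Since $s(z,\cdot)$ is injective, $y$ is constant too. The first equation of \eqref{eq:cl} then gives $s(y,z)=0$, so $y=z$. Now \eqref{eq:balance} gives $s(z,e_3)=0$, so $z=e_3$. The trajectory is thus $X^*$, and the principle of Lyapunov and LaSalle yields every assertion.
\end{proof}

\begin{remark}
Some states have to be excluded. A locally Lipschitz vector field on a vector bundle over a closed manifold of positive dimension has no globally asymptotically stable equilibrium \cite{BB}, and $T(S^2\times S^2)$ is such a bundle. The two limits can nevertheless be obtained from all states if one switch is allowed.
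\end{remark}

\begin{corollary}\label{cor:all}
For every initial state and every $T>0$, there is an open-loop choice of $(f,u)$ on $[0,T]$ after which \eqref{eq:law} gives $X(t)\to X^*$.
\end{corollary}
\begin{proof}
Take $f=0$ on $[0,T]$. By \eqref{eq:y}, $y(T)$ is then determined by $y(0)$ and $\dot y(0)$. Choose a smooth curve $\gamma$ in $S^2$ with $\gamma(0)=z(0)$, $\dot\gamma(0)=\dot z(0)$ and $\gamma(T)\notin\{-y(T),-e_3\}$. The input $u=P_z\ddot\gamma$ produces $z=\gamma$, so $X(T)\in\mathcal D$.
\end{proof}

\subsection{Two variants}

The law \eqref{eq:law} is bounded along each solution, but it is unbounded on $\mathcal D$. Dropping the factors $2/(1+\ip pq)$ gives a law that is smooth everywhere, at the price of a less explicit exceptional set.

\begin{proposition}\label{prop:smooth}
Under the law
\begin{equation}\label{eq:smooth}
f=-(M+m)g,\qquad u=P_z(k_1e_3+k_3y)-k_2\dot z,
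\end{equation}
$X(t)\to X^*$ for all initial states outside a set of measure zero. Under both \eqref{eq:law} and \eqref{eq:smooth}, $X^*$ is locally exponentially stable.
\end{proposition}
\begin{proof}
Replace $\Psi(p,q)$ by $1-\ip pq$ in \eqref{eq:V}. The sublevel sets are compact and again $\dot V=-k_2\norm{\dot z}^2$, so $X^*$ is stable. If $\dot V\equiv0$, then $z$ and $P_zy$ are constant. This leaves at most two values for $y$, so $y$ is constant. It follows that $P_yz=0$, and then that $P_ze_3=0$. Every solution therefore converges to one of the four rest points $z=\sigma e_3$, $y=\rho z$, where $\rho,\sigma\in\{1,-1\}$.

Let $\xi,\zeta\in\mathbb R^2$ be the horizontal parts of $y,z$. The linearization at such a point is
\[
\ddot\xi=\alpha(\zeta-\rho\xi),\qquad \ddot\zeta=-\sigma k_1\zeta-k_2\dot\zeta+k_3(\xi-\rho\zeta).
\]
Its eigenvalues are the roots of
\[
\chi(\lambda)=(\lambda^2+\rho\alpha)(\lambda^2+k_2\lambda+\sigma k_1+\rho k_3)-\alpha k_3.
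\]
For real $\nu$, the imaginary part of $\chi(i\nu)$ vanishes only if $\nu=0$ or $\nu^2=\rho\alpha$. In these cases $\chi(i\nu)$ equals $\rho\sigma\alpha k_1$ or $-\alpha k_3$, respectively. Hence all four points are hyperbolic. Being stable and hyperbolic, $X^*$ is locally exponentially stable. The system \eqref{eq:cl} has the same linearization at $X^*$, so the same holds for \eqref{eq:law}.

At the other three points $\chi$ has a positive root, because $\chi(\sqrt\alpha)<0$ if $\rho=-1$, and $\chi(0)<0$ if $(\rho,\sigma)=(1,-1)$. By the stable manifold theorem \cite[Ch.~2]{PM}, the states converging to a hyperbolic equilibrium form an immersed submanifold whose dimension is the number of eigenvalues with negative real part. These three submanifolds have positive codimension, and so have measure zero.
\end{proof}

A half-turn about the pendulum reverses the sign of the thrust. Let $H=2yy^\top-I$ and $w=Hz$. The map $(y,z)\mapsto(y,w)$ is a smooth involution of $S^2\times S^2$ that fixes $(e_3,e_3)$.

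\begin{proposition}\label{prop:up}
Let $(f^*,u^*)$ be the law \eqref{eq:law} or \eqref{eq:smooth}, evaluated with $(w,\dot w)$ in place of $(z,\dot z)$. Apply
\[
f=-f^*,\qquad u=H\bigl[u^*-P_w(2\dot H\dot z+\ddot Hz)\bigr],
\]
where $\ddot y$ in $\ddot H$ is expressed through the state by \eqref{eq:y}. Then $X^*$ is locally exponentially stable. Moreover $X(t)\to X^*$ and $f\to+(M+m)g$. For \eqref{eq:law} this holds whenever $w(0)\notin\{-y(0),-e_3\}$, and for \eqref{eq:smooth} it holds for almost every initial state.
\end{proposition}
\begin{proof}
We have $H^2=I$, $P_yw=-P_yz$ and $P_wH=HP_z$. Thus $u\in T_zS^2$, and
\[
\nabla_{\dot y}\dot y=-\frac{f^*}{Ml}P_yw,\qquad
\nabla_{\dot w}\dot w=Hu+P_w(2\dot H\dot z+\ddot Hz)=u^*.
\]
So $(y,w)$ obeys the closed loop of Theorem~\ref{thm:main} or of Proposition~\ref{prop:smooth}.
\end{proof}

\subsection{Zero Dynamics}
Consider a solution under \eqref{eq:law} or \eqref{eq:smooth} that converges to $X^*$. By Proposition~\ref{prop:smooth} it converges exponentially, and by \eqref{eq:z} $\omega$ tends to zero exponentially. Equations \eqref{eq:x} and \eqref{eq:y} express $\ddot x$ as a smooth function of $X$ that vanishes at $X^*$. Hence $\ddot x$ decays exponentially and $\dot x$ tends to a constant. The same is true in Proposition~\ref{prop:up} when gravity is reversed as in Remark~\ref{rem:gravity}.

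\section{Examples and Counterexamples}

We report no simulations, but Theorem~\ref{thm:main} applies to all five initial configurations simulated in \cite{NBM}. There $z(0)=(-0.8,0,0.6)^\top$, and to two decimals $\ip{y(0)}{z(0)}$ equals $-0.14$, $-0.14$, $-0.67$, $-0.60$ and $0.99$. Each configuration therefore lies in $\mathcal D$, for any tangent initial velocities.

We now show why the controller had to be changed. Equations (15)--(21) of \cite{NBM} set $f=-Ml\norm{f_p}$ and
\begin{gather*}
f_p=k_pe_3+k_d\dot y,\qquad k_p=\frac{\alpha}{1+\norm{\dot y}},\qquad z_d=\frac{f_p}{\norm{f_p}},\\
v_e=\dot z-(z_d\times\dot z_d)\times z,\qquad \beta=-\norm{f_p}A^\top(z-z_d),
\end{gather*}
where $k_d>0$ and $A$ is the minimum norm solution of $Av_e=\dot y$. Following Remark~1 of \cite{NBM}, $\beta=0$ whenever $z=z_d$. The resulting closed loop is
\begin{equation}\label{eq:old}
\nabla_{\dot y}\dot y=\norm{f_p}P_yz,\qquad \nabla_{\dot z}v_e=k_1P_zz_d-k_2v_e+P_z\beta.
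\end{equation}

\begin{proposition}\label{prop:false}
Let $U$ be any neighbourhood of $X^*$.
\begin{enumerate}
\item[(a)] If $k_d>0$, some solution of \eqref{eq:old} starts in $U$ and satisfies $\ip{y(t)}{z(t)}\to0$. In particular, $y$ and $z$ do not both tend to $e_3$.
\item[(b)] For every real $k_d$, there is a nonempty open subset of $U$ from which solutions reach, in finite time, a state where $\beta$ is undefined.
\end{enumerate}
\end{proposition}
\begin{proof}
Near $\dot y=0$, the vector $z_d$ is a Lipschitz function of $\dot y$ with value $e_3$ at $0$. So $z_d-e_3$ and $\dot z_d$ are small when $(y,\dot y,z)$ is near $(e_3,0,e_3)$, and the initial states below can be taken in $U$.

(a) Put $h=\ip{e_3\times y}{\dot y}$. Let $y$ solve
\[
\nabla_{\dot y}\dot y=P_yf_p=k_pP_ye_3+k_d\dot y,
\]
starting near $(e_3,0)$ with $h(0)\ne0$. The right side has norm at most $\alpha+k_d\norm{\dot y}$, so the solution exists for all $t\ge0$. Since $e_3\times y$ is orthogonal to $e_3$ and to $y$,
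\[
\dot h=k_dh,\qquad \norm{f_p}\ge|\ip{f_p}{e_3\times y}|=k_d|h(0)|e^{k_dt}.
\]
Thus $\dot y$ and $f_p$ never vanish, and $z_d(t)$ is smooth. Setting $z=z_d$ gives $v_e=0$ and $\beta=0$, so $(y,z)$ solves \eqref{eq:old}. Along this solution $|\ip yz|\le\alpha/\norm{f_p}\to0$.

(b) Take $y=e_3$ and a small $\dot y\ne0$. As $z_d$ is not parallel to $\dot y$, there is a $z$ arbitrarily close to $z_d$ with $c:=\norm{f_p}\ip{\dot y}{z-z_d}>0$. Near this point $\dot z_d$ is a smooth function of $(y,\dot y,z)$, so we may use $(y,\dot y,z,v_e)$ as the state. Let $X_0$ be the chosen point with $v_e=0$. For $v_e\ne0$, equation \eqref{eq:old} and $Av_e=\dot y$ give
\[
\ddt\tfrac12\norm{v_e}^2=k_1\ip{z_d}{v_e}-k_2\norm{v_e}^2-\norm{f_p}\ip{\dot y}{z-z_d}.
\]
On a small compact neighbourhood $N$ of $X_0$, the right side is at most $-c/2$, we have $\dot y\ne0$ and $z\ne z_d$, and $(y,\dot y,z)$ moves with bounded speed. A solution that starts close enough to $X_0$ with $v_e\ne0$ therefore reaches $v_e=0$ within time $\norm{v_e(0)}^2/c$, without leaving $N$. At that state $Av_e=\dot y$ has no solution, and the convention for $z=z_d$ does not apply.
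\end{proof}

Part (a) traces back to the identity $\hat y^2\dot y=\dot y$ used after equation (22) of \cite{NBM}; the correct identity is $\hat y^2\dot y=-\dot y$. Part (b) shows that changing the sign of $k_d$ does not repair the law.

\section{Conclusion}
The convergence and stability asserted in \cite{NBM} fail for the printed law. They hold on $\mathcal D$ once the thrust and the moment are chosen to imitate two springs and a damper, and a single energy function proves this for all positive gains. A start-up manoeuvre extends the convergence to every initial state. Actuator limits, disturbances and regulation of the position have not been treated.

\end{document}
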